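\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}

\begin{document}
\title{Input-to-State Safety by Truncation\\ of the Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of the \emph{input-to-state safety} (ISSf) theorems of Kolathaya and Ames for control affine systems, continuously differentiable barrier functions, and measurable input disturbances below an explicit bound. When the controller satisfies the ISSf barrier inequality, the barrier function, truncated at the level of the enlarged safe set, is nondecreasing along every absolutely continuous solution. This observation takes the place of Nagumo's theorem, comparison lemmas and exit-time arguments. It requires neither a regular boundary, nor unique solutions, nor a continuous controller. The construction of \emph{input-to-state safe control barrier functions} (ISSf-CBFs) rests on the same completed square as before, written as one identity. The original safety margin is recovered exactly.
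\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Control barrier functions} (CBFs) express forward invariance of a set $\{h\geq0\}$ as a pointwise constraint on the input \cite{xu,ames}. The effect of disturbances on this guarantee was examined in \cite{xu}, and \emph{input-to-state safety} (ISSf) was introduced in \cite{romdlony}. Kolathaya and Ames \cite{ka} formulated ISSf for sets and, following Sontag \cite{sontag}, showed how to enforce it: the CBF constraint is tightened by $|L_gh|^2$. Their result has two parts. The algebraic part \cite[Theorem 2]{ka} turns the tightened constraint into a barrier inequality with a disturbance term. The dynamical part \cite[Theorem 1]{ka} turns such an inequality into invariance of an enlarged set.

The algebraic part is a completion of squares, so the analysis lies in the dynamical part. Three methods are in use for statements of this kind. The first tests the sign of $\dot h$ on the boundary and applies Nagumo's theorem. It is followed in \cite{ka}, by way of \cite{ames}, and in the extensions \cite{alan,cohen}, which also check that the boundary is a regular level set. The second uses scalar comparison systems \cite{konda}, or adapts the Lyapunov theory of input-to-state stability \cite{krstic,wang}, in which case it yields transient estimates as well. The third is the most elementary one known to us. It supposes that a solution escapes, isolates a time interval on which the solution is outside the set but still in the region where the inequality holds, and derives a contradiction there; see \cite{sontagwang} for Lyapunov functions and \cite{ms,mgs} for barrier functions.

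The objective of this letter is a direct proof. Let $\{h\geq-\rho\}$ be the enlarged set, and consider
\[
z(t)=\min\{h(x(t)),-\rho\}.
\]
This function takes values between $\inf h$ and $-\rho$. At either of these two values its derivative, if it exists, is zero. Strictly between them, the barrier inequality says that its derivative is nonnegative. Hence $z$ is nondecreasing, which gives invariance. The boundary of the enlarged set, and the states at which no inequality is assumed, are thus both handled by the fact that a derivative vanishes at an extremum.

The ingredients are known. The closest precedent is the function $\max\{0,-h\}$ of Xu, Tabuada, Grizzle and Ames \cite[Section 2.2]{xu}, who prove invariance by Nagumo's theorem and then use that function, with a smoothing result and a stability theorem for sets, to obtain robustness. Differentiating a truncation is a classical device associated with Stampacchia (cf.\ \cite[Lemma 7.6]{gt}). Our contribution is to make the truncation carry the entire invariance proof. Relative to the first two methods, this removes the external theorems and their hypotheses. Relative to the third, the saving is smaller: it removes the contradiction and the selection of an interval. We claim no new idea for the algebraic part.

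Section \ref{sec:cbf} fixes the setting. Section \ref{sec:issf} proves the dynamical part, Section \ref{sec:issfcbf} proves the main theorem, and Section \ref{sec:qp} applies it to controllers given by quadratic programs.

\section{Preliminary on control barrier functions}
\label{sec:cbf}

We work in the setting of \cite{ka}. The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,
\end{equation}
where $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ are locally Lipschitz, and $\U\subseteq\R^m$ is a nonempty set of controls. Fix a continuously differentiable $h:\R^n\to\R$ that takes both signs. Put $b=-\inf h$ and $c=\sup h$, both in $(0,\infty]$, and
\begin{equation}
\Cs=\{x:h(x)\geq0\},\qquad \Ds=\{x:h(x)>-b\}.
\end{equation}
The further assumptions of \cite{ka} on interiors and boundaries of superlevel sets will not be needed.

\smallskip\noindent\textbf{Notation.}
The classes $\K_{[0,a)}$ and $\K_{(-b,c)}$ consist of the continuous, strictly increasing real functions on the indicated interval that vanish at $0$; here $0<a\leq\infty$. For $\alpha\in\K_{(-b,c)}$ we write\footnote{If $h$ attains the value $c$, then $\alpha$ is understood to be defined at $c$ too, so that $\alpha(h(x))$ makes sense throughout $\Ds$.}
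\[
e=-\lim_{r\to-b}\alpha(r)\in(0,\infty].
\]
The Lie derivatives are $L_fh=\frac{\partial h}{\partial x}f$ and $L_gh=\frac{\partial h}{\partial x}g$. The Euclidean norm is $|\cdot|$, and $\|d\|_\infty$ is the essential supremum of $|d(t)|$ for a measurable signal $d$.

\begin{definition}
The function $h$ is a \textbf{control barrier function} on $\Ds$ if, for some $\alpha\in\K_{(-b,c)}$ and all $x\in\Ds$,
\begin{equation}\label{eq:cbf}
\sup_{u\in\U}\,[L_fh(x)+L_gh(x)u]\geq-\alpha(h(x)).
\end{equation}
\end{definition}

Beyond calculus, we use two textbook facts. A locally Lipschitz function of a locally absolutely continuous curve is locally absolutely continuous. A locally absolutely continuous function is differentiable almost everywhere, and it is nondecreasing if its derivative is nonnegative almost everywhere.

\section{Preliminary on input-to-state safety}
\label{sec:issf}

Let $k:\R^n\to\R^m$ be any feedback, and let the input that reaches \eqref{eq:sys} be $k(x)+d(t)$. With $\bar f=f+gk$, the closed loop is
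\begin{equation}\label{eq:cl}
\dot x=\bar f(x)+g(x)d(t).
\end{equation}
A \emph{solution} is a locally absolutely continuous curve $x:[t_0,T)\to\R^n$ that satisfies \eqref{eq:cl} almost everywhere. A set is \emph{forward invariant} if every solution that starts in it remains in it for as long as the solution is defined.

\begin{definition}[\cite{ka}]
The set $\Cs$ is \textbf{input-to-state safe} for \eqref{eq:cl} if there are $\gamma\in\K_{[0,a)}$ with $\lim_{r\to a}\gamma(r)=b$, and $\bar d\in[0,a)$, such that
\begin{equation}
\Cs_d=\{x:h(x)\geq-\gamma(\|d\|_\infty)\}\subseteq\Ds
\end{equation}
is forward invariant whenever $\|d\|_\infty\leq\bar d$.
\end{definition}

The next example shows why a test on the boundary does not suffice at this level of generality.

\begin{example}\label{ex:one}
Take $\dot x=-x+u$ and $h(x)=\frac23x|x|^{1/2}$, so that $\Cs=[0,\infty)$. The controller proposed in \cite{ka}, with zero nominal feedback, is $k(x)=L_gh(x)=|x|^{1/2}$. It gives
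\begin{equation}\label{eq:exone}
\dot h=-\tfrac32h+|x|+|x|^{1/2}d\geq-\tfrac32h-\tfrac14d^2 .
\end{equation}
For $d=0$, two hypotheses of the usual Nagumo test \cite[Proposition 2]{konda} fail. First, $h'(0)=0$. Second, both $x(t)=0$ and $x(t)=(1-\exp(-t/2))^2$ are solutions starting at $0$. Indeed, the condition $\dot h\geq0$ at $x=0$ is also met by $\dot x=-1$, whose solutions leave $\Cs$ (cf.\ \cite[Example 1]{konda}).
\end{example}

\subsection{Input-to-state safe barrier functions}

\begin{definition}[\cite{ka}]\label{def:bf}
The function $h$ is an \textbf{input-to-state safe barrier function} (ISSf-BF) for \eqref{eq:cl} if there are $\alpha\in\K_{(-b,c)}$, $\iota\in\K_{[0,a)}$ with $\lim_{r\to a}\iota(r)=e$, and $\bar d\in[0,a)$, such that
\begin{equation}\label{eq:bf}
L_{\bar f}h(x)+L_gh(x)\mu\geq-\alpha(h(x))-\iota(|\mu|)
\end{equation}
for all $x\in\Ds$ and all $\mu\in\R^m$ with $|\mu|\leq\bar d$.
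\end{definition}

The safety margin will be the same as in \cite{ka}:
\begin{equation}\label{eq:gamma}
\gamma(r)=-\alpha^{-1}(-\iota(r)).
\end{equation}
This is a composition of increasing homeomorphisms $[0,a)\to[0,e)\to[0,b)$, so it belongs to $\K_{[0,a)}$ and tends to $b$ as $r\to a$. The following result contains \cite[Theorem 1]{ka}.

\begin{theorem}\label{thm:one}
Let $h$ be an ISSf-BF for \eqref{eq:cl} with data $\alpha,\iota,\bar d$. Then $\Cs$ is ISSf, with the same $\bar d$ and with $\gamma$ given by \eqref{eq:gamma}.
\end{theorem}

\begin{proof}
Let $\|d\|_\infty\leq\bar d$ and $\rho=\gamma(\|d\|_\infty)$. Along any solution,
\[
z(t)=\min\{h(x(t)),-\rho\}
\]
is locally absolutely continuous, and $-b\leq z\leq-\rho$. For almost every $t>t_0$, the derivative $\dot z(t)$ exists, \eqref{eq:cl} holds, and $|d(t)|\leq\|d\|_\infty$. Fix such a $t$.

If $z(t)$ equals $-b$ or $-\rho$, then $z$ has an extremum at $t$, so $\dot z(t)=0$. Otherwise $-b<h(x(t))<-\rho$. Then $x(t)\in\Ds$ and $z=h\circ x$ near $t$, so \eqref{eq:bf} and \eqref{eq:gamma} give
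\begin{align*}
\dot z(t)&\geq-\alpha(h(x(t)))-\iota(|d(t)|)\\
&\geq-\alpha(-\rho)-\iota(\|d\|_\infty)=0 .
\end{align*}
Thus $z$ is nondecreasing. If $x(t_0)\in\Cs_d$, it follows that $h(x(t))\geq z(t)\geq z(t_0)=-\rho$ for all $t\in[t_0,T)$.
\end{proof}

\begin{remark}
For an arbitrary initial state, the monotonicity of $z$ gives
\[
h(x(t))\geq\min\{h(x(t_0)),-\gamma(\|d\|_\infty)\}.
\]
In Example \ref{ex:one}, inequality \eqref{eq:exone} shows that this holds with $\gamma(r)=r^2/6$, for every bounded $d$ and every solution.
\end{remark}

\section{Input-to-state safe control barrier functions}
\label{sec:issfcbf}

We now restore the choice of the control.

\begin{definition}[\cite{ka}]
The function $h$ is an \textbf{input-to-state safe control barrier function} (ISSf-CBF) on $\Ds$ if there are $\alpha,\iota,\bar d$ of the kind specified in Definition \ref{def:bf} such that
\begin{equation}\label{eq:issfcbf}
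\sup_{u\in\U}\,[L_fh(x)+L_gh(x)(u+\mu)]\geq-\alpha(h(x))-\iota(|\mu|)
\end{equation}
for all $x\in\Ds$ and all $|\mu|\leq\bar d$.
\end{definition}

Given $\alpha\in\K_{(-b,c)}$ and $\epsilon>0$, denote the slack in the tightened CBF constraint by
\begin{equation}\label{eq:slack}
s(x,u)=L_fh(x)+L_gh(x)u-\epsilon|L_gh(x)|^2+\alpha(h(x)).
\end{equation}
With $\epsilon=1$, part (i) below is the main theorem of \cite{ka}, namely its Theorem 2. Part (ii) is the resulting safety guarantee.

\begin{theorem}\label{thm:two}
Let $\alpha\in\K_{(-b,c)}$ and $\epsilon>0$. Put $a=2\sqrt{\epsilon e}\in(0,\infty]$ and $\iota(r)=r^2/(4\epsilon)$, and let $\bar d\in[0,a)$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\sup_{u\in\U}s(x,u)\geq0$ for all $x\in\Ds$, then $h$ is an ISSf-CBF on $\Ds$ with data $\alpha,\iota,\bar d$.
\item[(ii)] If a feedback $k$ satisfies $s(x,k(x))\geq0$ for all $x\in\Ds$, then $\Cs$ is ISSf for \eqref{eq:cl}, with this $\bar d$ and with
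\begin{equation}\label{eq:margin}
\gamma(r)=-\alpha^{-1}\Big(-\frac{r^2}{4\epsilon}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\iota\in\K_{[0,a)}$ and $\iota(r)\to e$ as $r\to a$. For all $x\in\Ds$ and $u,\mu\in\R^m$, expanding the square shows that
\begin{multline}\label{eq:id}
L_fh(x)+L_gh(x)(u+\mu)+\alpha(h(x))+\frac{|\mu|^2}{4\epsilon}\\
=s(x,u)+\epsilon\Big|L_gh(x)^T+\frac{\mu}{2\epsilon}\Big|^2\geq s(x,u).
\end{multline}
Taking the supremum over $u\in\U$ gives \eqref{eq:issfcbf}, which proves (i). Taking $u=k(x)$ gives \eqref{eq:bf}, so (ii) follows from Theorem \ref{thm:one}.
\end{proof}

\begin{remark}
Part (ii) covers the explicit controllers of \cite{ka}. Let $\U=\R^m$, $A=L_fh+\alpha\circ h$ and $B=L_gh^T$. If a nominal feedback $k_0$ satisfies $A+B^Tk_0\geq0$ on $\Ds$, then $k=k_0+\epsilon B$ has slack $A+B^Tk_0\geq0$. When $h$ is a CBF with this $\alpha$, one may use Sontag's formula \cite{universal}:
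\[
k_0=\frac{-A+\sqrt{A^2+|B|^4}}{|B|^2}\,B\quad\text{where }B\neq0,
\]
and $k_0=0$ where $B=0$. In the first case the slack is $\sqrt{A^2+|B|^4}$. In the second it is $A$, which is nonnegative by \eqref{eq:cbf}. The values of $k$ outside $\Ds$ may be chosen freely.
\end{remark}

\begin{remark}
The same argument proves the tunable version \cite[Theorem 3]{alan}. Let $\alpha$ be an increasing homeomorphism of $\R$ with $\alpha(0)=0$, and let $\sigma:\R\to(0,\infty)$ be continuous and nondecreasing. Suppose that $s(x,k(x))\geq0$ on $\Ds$, with $\epsilon=1/\sigma(h(x))$ in \eqref{eq:slack}, and that $\|d\|_\infty\leq\bar d$. The function
\[
\varphi(r)=\alpha(r)+\sigma(r)\bar d^{\,2}/4
\]
is continuous and strictly increasing, with $\varphi(0)\geq0$ and $\varphi(r)\to-\infty$ as $r\to-\infty$. It therefore has a unique zero $-\rho\leq0$. By \eqref{eq:id}, $\dot h\geq-\varphi(h)\geq0$ at almost every time at which $-b<h<-\rho$. If $\rho<b$, the function $z$ is nondecreasing as before, so $\{\varphi\circ h\geq0\}=\{h\geq-\rho\}$ is forward invariant. If $\rho\geq b$, this set is all of $\R^n$. The differentiability of $\sigma$ and $\alpha^{-1}$ assumed in \cite{alan} is not used.
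\end{remark}

\section{Control Lyapunov functions and quadratic programs}
\label{sec:qp}

In \cite{ka}, safety is combined with a control Lyapunov function $V$, with decay rate $\alpha_v$, by minimizing a quadratic cost in $(u,\delta)\in\R^{m+1}$ subject to
\begin{align*}
L_fV(x)+L_gV(x)u&\leq-\alpha_v(|x|)+\delta,\\
s(x,u)&\geq0 .
\end{align*}
Suppose that this program has a minimizer at every $x\in\Ds$, and let $k(x)$ be the $u$-component of any minimizer. The second constraint is the hypothesis of Theorem \ref{thm:two}(ii). Hence, for $\|d\|_\infty<2\sqrt{\epsilon e}$, no solution of \eqref{eq:cl} leaves $\Cs_d$. Regularity of the minimizer bears on the existence and uniqueness of solutions, which we do not address, but it does not enter this conclusion.

The margin \eqref{eq:margin} decreases as $\epsilon$ grows. The next example shows that it cannot be improved in general.

\begin{example}
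Fix $\lambda,\epsilon,r>0$ and put $q=r/(2\epsilon)$. Take $\dot x=-\lambda x+qu$, $h(x)=x$ and $\alpha(y)=\lambda y$. The feedback $k=\epsilon q$ has zero slack. Under the constant disturbance $d=-r$, the closed loop is
\[
\dot x=-\lambda x-\frac{r^2}{4\epsilon}.
\]
The solution from $0\in\Cs$ converges to $-r^2/(4\epsilon\lambda)=-\gamma(r)$. It thus leaves every set $\{h\geq-\rho\}$ with $0\leq\rho<\gamma(r)$.
\end{example}

\section{Conclusions}

We have proved both theorems of \cite{ka} with their original constants, for finite or infinite $b$. The known completion of squares supplies the barrier inequality, and the monotonicity of $\min\{h,-\rho\}$ along solutions supplies invariance. The second step uses no invariance theorem, comparison system or exit time. It applies unchanged to measurable disturbances, critical level sets, discontinuous feedback and nonunique absolutely continuous solutions.

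\end{document}
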